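# On Whitney's problem and obstructions to global stabilization for a multi-link inverted pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverted pendulum with one rod has a solution that never falls to the floor, whatever the horizontal motion of its pivot point. The same phenomenon obstructs global stabilization for every model of impact. We show that both facts fail for every frictionless planar pendulum with two or more links and point masses at the ends of the links. For arbitrary masses and lengths, there is a smooth periodic acceleration of the pivot point, large compared with gravity, under which all solutions fall. There is also a bounded smooth time-periodic feedback that makes the upright position exponentially stable and under which every solution either falls or tends to this position. The results extend to a pendulum on a cart and to massive rods of generic lengths whose centers of mass are not below their midpoints. For two homogeneous rods the answer is complete: a solution without falling exists for every motion of the pivot point if and only if $l_1/l_2=2+m_2/m_1$.

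## 1. Introduction

A motion too unstable to be observed can still limit what a controller is able to do. The motion without falling of an inverted pendulum on a moving base is an example.

Whitney asked whether a rod hinged to the floor of a train can be released so that it never falls during a journey known in advance. Courant and Robbins [1] answered yes by a continuity argument. Poston, Arnold and others objected to the argument, in particular because a trajectory might graze the floor and rise again (see [2] for the history). Complete proofs were given by the Ważewski method [3] and by other means [4, 5]. The theory now covers periodic solutions and the spherical pendulum [6], dry friction [7], a vertically vibrating pivot point [8] and random forcing [9].

Polekhin [10] applied this phenomenon to control. If a Lipschitz feedback, possibly time-dependent, stabilizes the upright position with a Lyapunov function, then some solution stays away from this position and never reaches the floor. This solution is unaffected by whatever happens at an impact, so no model of impact permits global stabilization. The obstruction differs from that of Bhat and Bernstein [11], which comes from the topology of the whole configuration space and disappears once the floor is present.

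All these non-falling results concern one rod, and it is suggested in [10] that the method can be carried to more degrees of freedom. The first system to try is the multi-link pendulum, which raises two questions. Does it have a solution without falling for every motion of the pivot point? Does every locally stabilizing feedback leave a solution that neither falls nor converges? We are not aware of an earlier answer to either question.

We prove that both answers are negative for every frictionless planar pendulum with $n\geqslant2$ point masses, whatever the masses and lengths. A single periodic acceleration of the pivot point, which we take large compared with gravity, makes all solutions fall, including those with arbitrarily large initial velocities. If the pendulum is released from rest, as in Whitney's question, the journey can be arbitrarily short. There is also a smooth periodic feedback under which every solution that does not fall converges exponentially to the upright position.

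For massive rods there are exceptions. A double pendulum made of homogeneous rods retains Whitney's property exactly when $l_1/l_2=2+m_2/m_1$. In that case it can be folded so as to move like one rigid rod.

The proof rests on a gap between two thresholds. A strong constant acceleration forces all solutions without falling to lie almost flat. This remains true when a fast vibration is added, up to a certain intensity. Another intensity brings the highest mode of the flat pendulum into resonance. For one rod the two intensities coincide, and for two or more rods the resonance comes first. The averaging of the vibration is Kapitza's idea [12], and its treatment mode by mode is as in Acheson [13]. In constructing the feedback we use two ideas of Coron: moving an embedded curve of states in dimension at least four [14], and travelling along a family of equilibria [15].

Section 2 treats a prescribed motion of the pivot point and Section 3 treats feedback. The cart and massive rods are considered in Section 4.

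## 2. Pendulum with a prescribed motion of the pivot point

Consider $n$ massless rods of lengths $l_k$, hinged one after another in a vertical plane, with a point mass $m_k>0$ at the far end of the $k$-th rod. The pivot point moves along a horizontal line, the floor, with acceleration $u$. There is no friction, and the rods do not collide with each other. Let $q_k$ be the angle between the $k$-th rod and the floor, so that $q\in\mathbb T^n$. Put
$$
\bar m_k=m_k+\dots+m_n,\qquad c_k=l_k\bar m_k,\qquad K_{ij}=l_il_j\bar m_{\max(i,j)},
$$
$$
K(q)=\big(K_{ij}\cos(q_i-q_j)\big),\qquad b=(c_k\sin q_k),\qquad e=(c_k\cos q_k).
$$
With $\mathcal T(q,p)=\frac12\,p\cdot K(q)^{-1}p$, the equations of motion are
$$
\dot q=K^{-1}p,\qquad \dot p=-\partial_q\mathcal T+ub-ge. \tag{1}
$$
The upright equilibrium $q_k=\pi/2$, $p=0$ is denoted by $\mu$.

The height of the $k$-th mass is $z_k=\sum_{i\leqslant k}l_i\sin q_i$, and $z_0=0$. Let $Q=\{q: z_1,\dots,z_n\geqslant0\}$. We say that a solution *falls* on a time interval if $q(t)\notin Q$ at some moment of this interval. The floor is not included in (1), and a real pendulum would hit it before that moment. Falling is an open condition.

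Write $\mathbf 1=(1,\dots,1)$, $X=\mathbf 1\cdot e$ and $Z=\mathbf 1\cdot b=\sum m_kz_k$. Since $\mathcal T$ is invariant under rotations, the angular momentum $J=\mathbf 1\cdot p$ satisfies
$$
\dot J=uZ-gX. \tag{2}
$$
Below, $C$ denotes various positive constants. On $Q$ we have
$$
|\sin q_k|\leqslant (z_{k-1}+z_k)/l_k\leqslant CZ. \tag{3}
$$

**Theorem 2.1.** *Let $n\geqslant2$, and let the masses, the lengths and $g>0$ be arbitrary. There is a smooth periodic function $u(t)$ such that every solution of (1) falls on every interval $[t_0,\infty)$. Moreover, given $T,\Omega>0$, this function can be chosen so that every solution with $|\dot q(0)|\leqslant\Omega$ falls on $[0,T]$.*

A change of the time unit multiplies $u$ and $g$ by the same factor. We may therefore assume that $g=\varepsilon$ is as small as we please. The new time unit is $\sqrt{\varepsilon/g}$ times the old one.

For $\sigma\in\{\pm1\}^n$ let $q^\sigma$ be the *flat position* with $\cos q_k=\sigma_k$. Put
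$$
K_\sigma=K(q^\sigma),\qquad D_\sigma=\operatorname{diag}(\sigma_kc_k),\qquad A_\sigma=K_\sigma^{-1}D_\sigma,\qquad A=A_{\mathbf 1}.
$$
The matrix $A_\sigma$ is self-adjoint with respect to $K_\sigma$, and its eigenvalues have the same signs as the $\sigma_k$. Let $\kappa$ be the largest eigenvalue of $A$.

**Lemma 2.2.** *Let $n\geqslant2$. Then:*

*(i) there is $\kappa_0<\kappa$ such that $|e\cdot K^{-1}b|\leqslant\kappa_0Z$ on $Q$;*

*(ii) no left eigenvector of $A$ is orthogonal to $\mathbf 1$;*

*(iii) for $\sigma\ne\mathbf 1$, the matrix $A_\sigma$ has a negative eigenvalue with a left eigenvector not orthogonal to $\mathbf 1$.*

*Proof.* We have $y\cdot K_{\mathbf 1}y=\sum_k m_k(\sum_{i\leqslant k}l_iy_i)^2$. Hence
$$
y\cdot K_{\mathbf 1}^{-1}y=\sum_k m_k^{-1}\,(y_k/l_k-y_{k+1}/l_{k+1})^2,
$$
where the term $y_{n+1}/l_{n+1}$ is omitted. So $A_\sigma$ is tridiagonal with nonzero entries next to the diagonal, and each of its left eigenvectors has a nonzero first component. The first column of $K_\sigma$ is $\sigma_1l_1D_\sigma\mathbf 1$, so $A_\sigma\mathbf 1=(\sigma_1/l_1,0,\dots,0)$. This proves (ii) and (iii).

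Put $v=e\cos q_1+b\sin q_1$ and $v'=b\cos q_1-e\sin q_1$. The first column of $K(q)$ is $l_1v$. Therefore $v\cdot K^{-1}v=\bar m_1$ and $v'\cdot K^{-1}v=0$, which gives
$$
e\cdot K^{-1}b=(\bar m_1-v'\cdot K^{-1}v')\sin q_1\cos q_1 .
$$
The component of the total momentum along the first rod is $-v'\cdot\dot q$. By the Cauchy–Schwarz inequality, $(v'\cdot\dot q)^2\leqslant\bar m_1\,\dot q\cdot K\dot q$ for all $\dot q$, so $0\leqslant v'\cdot K^{-1}v'\leqslant\bar m_1$. Since $Z\geqslant m_1l_1\sin q_1\geqslant0$ on $Q$, the estimate in (i) holds with $\kappa_0=\bar m_1/(m_1l_1)$.

This number is the first diagonal entry of the symmetric matrix $D_{\mathbf 1}^{1/2}K_{\mathbf 1}^{-1}D_{\mathbf 1}^{1/2}$, which is similar to $A$. The entry next to it is nonzero, so $\kappa_0<\kappa$. ∎

For $n=1$ we would have $\kappa_0=\kappa$. This is the only place in this section where the number of rods matters.

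Suppose that along a solution the control is written as
$$
u=a+\dot w,\qquad |w|\leqslant\kappa^{-1/2},\qquad |a|\leqslant1+|P|^2,\qquad\text{where } P=p-wb. \tag{4}
$$
Here $a(t)$ is piecewise continuous and $w(t)$ is $C^1$. Then
$$
\dot q=K^{-1}(P+wb),\qquad 
\dot P=-(\partial_q\mathcal T)(q,P+wb)-w\operatorname{diag}(e)\,\dot q+ab-\varepsilon e. \tag{5}
$$
The next lemma says that a solution without falling cannot pass quickly by a flat position.

**Lemma 2.3.** *There are $\delta\in(0,1)$ and $C$, depending only on the pendulum, with the following property. Let $\varepsilon\leqslant\delta$, and let a solution satisfy (4) and not fall on $[t_0-1,t_0+1]$. If $Z\leqslant\delta$ at the moment $t_0$, then $|P|\leqslant C(Z+\varepsilon)$ at this moment.*

*Proof.* Otherwise there is a sequence of such solutions for which $r=Z(q(t_0))+\varepsilon$ and $\rho=|P(t_0)|$ satisfy $r\to0$ and $r/\rho\to0$. By (3), we may assume that $q(t_0)=q^\sigma+O(r)$ with $\sigma$ fixed. Substitute
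$$
q=q^\sigma+ry,\qquad P=\rho Y,\qquad t=t_0+sr/\rho .
$$
Uniformly on bounded sets of $(y,Y)$, system (5) becomes
$$
dy/ds=K_\sigma^{-1}Y+o(1),\qquad dY/ds=O(r+r/\rho).
$$
A subsequence therefore converges, on compact intervals of $s\in\mathbb R$, to $y=y_0+sK_\sigma^{-1}Y_0$ with $|Y_0|=1$. This line lies in the cone
$$
\mathcal C_\sigma=\Big\{y:\ \sum_{i\leqslant k}\sigma_il_iy_i\geqslant0\ \text{ for all }k\Big\}.
$$
But $\mathcal C_\sigma$ contains no line. ∎

Put $E=\mathcal T(q,P)+X+\varepsilon Z$. By Lemma 2.3 there is a constant $E_0$ such that $E(t_0)\leqslant E_0$ whenever the hypotheses of that lemma hold.

Fix a smooth function $\chi\colon\mathbb T^n\to[0,1]$ equal to $1$ near all flat positions, and consider controls of the form
$$
u=1+\frac{d}{dt}\big(\chi(q)\dot f(t)\big),\qquad f\in C^\infty,\quad |\dot f|\leqslant\kappa^{-1/2}. \tag{6}
$$
They satisfy (4) with $a=1$ and $w=\chi\dot f$. Theorem 2.1 uses only $\chi\equiv1$. The general case is needed in Section 3.

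**Lemma 2.4.** *There is $C_*$ such that for every $R$ there exist $h,L>0$ with the following property for all sufficiently small $\varepsilon$. If $|f|\leqslant h$ and a solution of (1), (6) satisfies $q\in Q$ and $|P|\leqslant R$ on $[t_1,t_2]$, then*
$$
Z+|P|\leqslant C_*\varepsilon\quad\text{on }\ [\,t_1+L|\ln\varepsilon|,\ t_2-L|\ln\varepsilon|\,].
$$

*Proof.* At first we let the constants depend on $R$. On $[t_1+1,t_2-1]$ we have $|P|\leqslant C(Z+\varepsilon)$. This follows from Lemma 2.3 where $Z\leqslant\delta$, and is trivial elsewhere. By (3) and (5), also $|\dot q|+|\dot P|\leqslant C(Z+\varepsilon)$. Let
$$
\Lambda=\mathbf 1\cdot P+f\chi\,e\cdot K^{-1}P .
$$
By (5),
$$
\dot\Lambda=Z-\varepsilon X-w^2\,e\cdot K^{-1}b+f\,\frac{d}{dt}\big(\chi\,e\cdot K^{-1}P\big).
$$
The last term is at most $Ch(Z+\varepsilon)$ in absolute value. For small $h$, Lemma 2.2(i) gives
$$
\dot\Lambda\geqslant\tfrac12(1-\kappa_0/\kappa)\,Z-C\varepsilon. \tag{7}
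$$
Since $|\Lambda|\leqslant C(Z+\varepsilon)$, there are $C',c'>0$ such that $\dot\Lambda\geqslant c'|\Lambda|$ whenever $|\Lambda|\geqslant C'\varepsilon$. From such a moment $|\Lambda|$ grows exponentially, forward in time if $\Lambda>0$ and backward if $\Lambda<0$. But $\Lambda$ is bounded. Hence $|\Lambda|\leqslant C'\varepsilon$ except within time $C|\ln\varepsilon|$ of $t_1$ and $t_2$.

On the remaining interval, (7) shows that the integral of $Z$ over any unit of time is at most $C\varepsilon$. Together with $|\dot Z|\leqslant C(Z+\varepsilon)$, this gives $Z+|P|\leqslant C\varepsilon$.

In particular, $|P|\leqslant1$ there for small $\varepsilon$. Repeating the argument on this interval with $R=1$, we obtain a constant $C_*$ independent of $R$. ∎

We now choose a vibration that is incompatible with this bound.

**Lemma 2.5.** *There is $\tau>0$ such that for every $R$ there exist $L>0$ and a smooth function $f$, supported in $(0,\tau)$ and satisfying $|\dot f|\leqslant\kappa^{-1/2}$, with the following property for all sufficiently small $\varepsilon$. If $f$ is repeated with any period not less than $\tau$, then no solution of (1), (6) satisfies $q\in Q$ and $|P|\leqslant R$ on $[-L|\ln\varepsilon|,\ \tau+L|\ln\varepsilon|]$.*

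*Proof.* By Lemma 2.2, each $A_\sigma$ has a left eigenvector $\psi$ with $\psi\cdot\mathbf 1=1$ whose eigenvalue $\lambda$ equals $\kappa$ if $\sigma=\mathbf 1$ and is negative otherwise. Fix these choices, and take $h$ and $L$ from Lemma 2.4.

Suppose that for some $\tau$ and some $f$ with $|f|\leqslant h$ the assertion fails along a sequence $\varepsilon\to0$. By Lemma 2.4 and (3), after passing to a subsequence, $y=(q-q^\sigma)/\varepsilon$ and $Y=P/\varepsilon$ are bounded on $[0,\tau]$ for one $\sigma$. In particular, $\chi(q)=1$ there. By (5), a further subsequence converges to a solution of
$$
\dot y=K_\sigma^{-1}Y+\dot fA_\sigma y,\qquad \dot Y=D_\sigma(y-\mathbf 1-\dot f\dot y).
$$
The functions $\eta=\psi\cdot y$ and $\zeta=\psi\cdot K_\sigma^{-1}Y$ satisfy
$$
\dot\eta=\zeta+\lambda\dot f\eta,\qquad \dot\zeta=(\lambda-\lambda^2\dot f^2)\eta-\lambda\dot f\zeta-\lambda. \tag{8}
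$$
Moreover, $|(\eta,\zeta)|\leqslant C_1$ on $[0,\tau]$, where $C_1$ is independent of $R$, $\tau$ and $f$. It suffices to choose $\tau$ and $f$ so that (8) has no such solution for any of the finitely many values of $\lambda$.

Consider first the averaged system
$$
\dot\eta=\zeta,\qquad \dot\zeta=(\lambda-\lambda^2s(t))\eta-\lambda, \tag{9}
$$
where $s(t)$ is a step function with values $0$ and $1/\kappa$. If $\lambda=\kappa$ and $s=1/\kappa$, then $\dot\zeta=-\kappa$. On a long enough interval every solution moves by more than $2C_1$.

If $\lambda<0$ and $s$ is constant, then (9) is a harmonic oscillator with center $((1-\lambda s)^{-1},0)$. Its flow over half a period is the point reflection in this center. Half a period with $s=0$ followed by half a period with $s=1/\kappa$ is therefore a nonzero translation. After enough repetitions, every solution again moves by more than $2C_1$.

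Concatenating these pieces for all $\sigma$, we obtain $\tau$ and $s(t)$, independent of $R$, such that none of the systems (9) has a solution bounded by $C_1$ on $[0,\tau]$.

Take smooth functions $f_j$ supported in $(0,\tau)$ such that $|\dot f_j|\leqslant\kappa^{-1/2}$, $f_j\to0$ uniformly and $\dot f_j^2\to s$ in $L^1$. Fine sawtooth functions with rounded corners have these properties. Then $\dot f_j\to0$ weakly. If (8) with $f=f_j$ had solutions bounded by $C_1$ for infinitely many $j$, the Arzelà–Ascoli theorem would give such a solution of (9). So we can take $f=f_j$ with $j$ large. ∎

*Proof of Theorem 2.1.* Let $\chi\equiv1$, so that $u=1+\ddot f$, and take $\tau$ from Lemma 2.5. The control will alternate between *vibration intervals* of length $\tau$ and *quiet intervals*, on which $f=0$. Enlarge $E_0$ so that $|\dot q|\leqslant1$ on a quiet interval implies $E\leqslant E_0$.

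On quiet intervals $E$ is constant. In general $|\dot E|\leqslant C(1+|P|^2)$, because the terms cubic in $P$ cancel. By Gronwall's inequality there is $R$, independent of $f$ and $\varepsilon$, with the following property. If $E\leqslant E_0$ on a quiet interval, then $|P|\leqslant R$ from the beginning of this interval to the end of the next quiet interval.

For this $R$, take $f$ and $L$ from Lemma 2.5, and let the quiet intervals have length $S=L|\ln\varepsilon|$. Then a solution with $E\leqslant E_0$ on a quiet interval falls within time $2S+\tau$ from the beginning of that interval.

Suppose that some solution does not fall on $[t_0,\infty)$. Then $E>E_0$ on all quiet intervals after $t_0+1$, and so $Z>\delta$ on them by Lemma 2.3. By (2), $J$ increases by at least $\delta S/2$ on each of these intervals. On a vibration interval $J$ changes by at most a constant independent of $\varepsilon$. For small $\varepsilon$, therefore, $J$ grows at least linearly in $t$.

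On the other hand, the derivative of $\mathcal T(q,p)+uX+\varepsilon Z$ equals $\dot uX$, which is bounded. Hence $J=O(\sqrt t)$. This contradiction proves the first statement.

For the second statement, let a quiet interval begin at $t=0$. In the new time unit we have $|\dot q(0)|\leqslant\Omega\sqrt{\varepsilon/g}\leqslant1$, so the solution falls by the moment $2S+\tau$. In the original unit this time is $O(\sqrt\varepsilon\,|\ln\varepsilon|)$, which is less than $T$ for small $\varepsilon$. ∎

After the moment $T$ the train can be stopped at any prescribed station. Thus Whitney's question, in its original form, has a negative answer for all $n\geqslant2$.

## 3. Pendulum with a feedback control

We now let $u=u(q,p,t)$ in (1).

**Theorem 3.1.** *Let $n\geqslant2$, and let the masses, the lengths and $g>0$ be arbitrary. There is a bounded smooth feedback $u(q,p,t)$, periodic in $t$, such that:*

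*(a) near $\mu$ it is a time-independent linear law for which $\mu$ is exponentially stable;*

*(b) for every $t_0$, every solution that does not fall on $[t_0,\infty)$ tends to $\mu$.*

By (a), there is a quadratic Lyapunov function near $\mu$. So the hypotheses of [10, Theorem 2.1] hold, while its conclusion fails.

The control of Section 2 cannot simply be switched off near $\mu$, since new solutions without falling may appear in the transition zone. We need two more lemmas. As before, $g=\varepsilon$.

**Lemma 3.2.** *For small $\varepsilon$ there is a bounded smooth feedback $u_0(q,p,t)$, periodic in $t$ and equal to $1$ near $\mu$, under which every solution falls on every interval $[t_0,\infty)$ and no solution passes through $\mu$ twice without falling in between.*

*Proof.* Consider the solution leaving $\mu$ at $t=0$ with $u=1$. By (2), there are $t_*,J_*>0$, independent of small $\varepsilon$, such that $Z\geqslant Z(\mu)/2$ and $\dot J>0$ on $[0,t_*]$, and $J(t_*)\geqslant J_*$.

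Choose $\delta_1<\min(\delta,Z(\mu)/2)$ so small that, in Lemma 2.3, the inequalities $Z,\varepsilon\leqslant\delta_1$ imply $|J|<J_*$ and $|p|\leqslant1$. Let $\chi$ be supported in $\{|Z|<\delta_1\}$. Choose $R$ so that $E\leqslant E_0$ implies $|P|\leqslant R$. Take $f$ from Lemma 2.5, repeat it with period $\tau$, and put
$$
u_0=1+\omega(p)\,\big(\chi\ddot f+\dot f\,\nabla\chi\cdot K^{-1}p\big).
$$
Here $\omega$ is a compactly supported cutoff function, equal to $1$ on a large ball. The expression in parentheses is $\dot w$ for $w=\chi\dot f$, and it grows at most linearly in $p$. So (4) holds with $a=1-(1-\omega)\dot w$ if the ball is large enough. Where $Z>\delta_1$ we have $u_0=1$, $\dot E=0$ and, for small $\varepsilon$, $\dot J\geqslant\delta_1/2$.

Suppose that a solution does not fall on $[t_0,\infty)$. After the moment $t_0+1$, Lemma 2.3 gives $|p|\leqslant1$ on the support of $\chi$, so the control has the form (6). The solution cannot stay in $\{Z>\delta_1\}$ forever, since $J$ would be unbounded at constant energy. Once it has reached $\{Z\leqslant\delta_1\}$, we have $E\leqslant E_0$ for all later times. This contradicts Lemma 2.5.

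Now suppose that a solution goes from $\mu$ to $\mu$ without falling. Continue it in both directions by the constant solution $\mu$, with $a=w=0$. Then Lemma 2.3 applies at every moment. The function $J$ increases from $0$ to at least $J_*$. Whenever $J\geqslant J_*$, we have $Z>\delta_1$ and $\dot J>0$. So $J$ cannot return to zero. ∎

**Lemma 3.3.** *For small $\varepsilon$ there are piecewise continuous controls $h_\lambda(t)$, $\lambda\in[0,1]$, on a common interval $[0,T_1]$, which depend continuously on $\lambda$ in $L^1$ and all steer $\mu$ to $\mu$. Moreover, $h_0=0$, and the solution corresponding to $h_1$ falls.*

*Proof.* For $\alpha\in(0,\pi)$, the state $\mu_\alpha=(\alpha\mathbf 1,0)$ is an equilibrium with $u=\varepsilon\cot\alpha$. The linearization at $\mu_\alpha$ is
$$
\ddot y=\frac{\varepsilon}{\sin\alpha}Ay+(u-\varepsilon\cot\alpha)\sin\alpha\,A\mathbf 1 .
$$
It is controllable by Lemma 2.2(ii) and the Hautus test.

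By the implicit function theorem, any two states near an equilibrium with controllable linearization can be joined in unit time. The control depends continuously on the states and on parameters. It equals the equilibrium control when both states are the equilibrium.

Put $\alpha_0=\arctan\varepsilon$. In a fixed number of such steps we can go from $\mu$ to $\mu_\alpha$, wait there, and come back, continuously in $\alpha\in[\alpha_0,\pi/2]$. It remains to deform the waiting at $\mu_{\alpha_0}$, where $u=1$, into a loop that falls.

In the variable $y=q/\varepsilon$ the equations depend smoothly on $\varepsilon$, and at $\varepsilon=0$ they become
$$
\ddot y=A(uy-\mathbf 1). \tag{10}
$$
The equilibrium $y=\mathbf 1$, $u=1$ of this system also has a controllable linearization.

Write $\mathbf 1=\sum\varphi_j$, where $A\varphi_j=\omega_j^2\varphi_j$ and the numbers $\omega_j>0$ are distinct. By Lemma 2.2(ii), the component $\varphi$ with $\omega_j^2=\kappa$ is nonzero. For $0\leqslant\nu<\pi/(4\sqrt\kappa)$, let $u=-1$ for $|t|<\nu$ and $u=1$ otherwise. Then (10) has the solution $y_\nu=\sum\eta_j\varphi_j$, where
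$$
\eta_j(t)=\begin{cases}-1+\dfrac{2\cos\omega_jt}{\cos\omega_j\nu-\sin\omega_j\nu},&|t|\leqslant\nu,\\[3mm]
1+\dfrac{2\sin\omega_j\nu\;\exp(-\omega_j(|t|-\nu))}{\cos\omega_j\nu-\sin\omega_j\nu},&|t|\geqslant\nu .\end{cases}
$$
We have $y_0\equiv\mathbf 1$. As $\nu\to\pi/(4\sqrt\kappa)$, the direction of $y_\nu(0)$ tends to that of $\varphi$.

Apply Lemma 2.2(i) to $q=ry$ with $y$ in the interior of $\mathcal C_{\mathbf 1}$, and let $r\to0$. With $c=(c_k)$, this gives $|c\cdot Ay|\leqslant\kappa_0\,c\cdot y$, and by continuity the inequality holds on the whole cone. Since $c\cdot y>0$ on $\mathcal C_{\mathbf 1}\setminus\{0\}$ and $\kappa_0<\kappa$, we get $\varphi\notin\mathcal C_{\mathbf 1}$. Fix $\nu_1$ with $y_{\nu_1}(0)\notin\mathcal C_{\mathbf 1}$.

For a large $T_0$, the states of $y_\nu$ at $t=\pm T_0$ are close to the equilibrium, uniformly in $\nu\in[0,\nu_1]$. For small $\varepsilon$, consider the solutions of the exact equations with the same controls and with the initial data of $y_\nu+(\alpha_0/\varepsilon-1)\mathbf 1$ at $t=-T_0$. They are uniformly close to $y_\nu$ on $[-T_0,T_0]$. The one with $\nu=0$ is the equilibrium $\mu_{\alpha_0}$, and the one with $\nu=\nu_1$ falls. Joining their ends to $\mu_{\alpha_0}$ by local steering, we obtain the required deformation. ∎

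*Proof of Theorem 3.1.* Write (1) as $\dot\xi=F(\xi)+uG(\xi)$, where $\xi=(q,p)$. The phase space has dimension $d\geqslant4$.

*Step 1. Preliminary choices.* Let $\Delta(a,g)$ be the determinant at $\mu$ of the vector fields $\operatorname{ad}^j_{F+aG}G$, $0\leqslant j<d$. It is a polynomial, and $\Delta(0,1)\neq0$ because the linearization at $\mu$ is controllable. A change of the time unit shows that its zero set is invariant under multiplication of $(a,g)$ by positive numbers. So $\Delta(1,g)\ne0$ for large $g$, and hence for all but finitely many $g$. Fix $\varepsilon$ for which Lemmas 3.2 and 3.3 hold and $\Delta(1,\varepsilon)\ne0$.

Since $u_0$ is periodic and falling is an open condition, for every compact set $\mathcal K$ there is $T(\mathcal K)$ such that each $u_0$-solution starting in $\mathcal K$, at any moment, falls in time less than $T(\mathcal K)$.

Let $k(\xi)$ be a smooth compactly supported feedback, linear near $\mu$, that stabilizes $\mu$ exponentially. Let $V$ be a quadratic Lyapunov function for it on the closure of a small ellipsoid $B=\{V<r_0\}$.

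*Step 2. A path of feedback laws from $k$ to $u_0$.* A pair of laws will mean that the first is used on $[0,T_1]$ and the second on $[T_1,T']$, where $T'$ is chosen below. Call a solution *successful* if it falls by the moment $T'$ or lies in $B$ at that moment. This is an open condition. Consider the path
$$
(k,k)\to(0,k)\to(h_1,k)\to(h_1,u_0)\to(u_0,u_0).
$$
Its second segment consists of the pairs $(h_\lambda,k)$, and the other segments are linear.

On the first two segments the solution starting at $\mu$ ends at $\mu$. On the third it falls by the moment $T_1$. On the fourth its states at the moment $T_1$ form a compact set, so it falls by the moment $T'$ if $T'$ is large. We also require $T'\geqslant T(\{\mu\})$.

Each law on the path is a combination of $k$, $u_0$ and $1$, with coefficients that vary continuously in $L^1(0,T')$. Smoothing these coefficients, we obtain a smooth family $U_\lambda(\xi,t)$ with $U_0=k$ and $U_1=u_0$ for which all solutions starting at $\mu$ at $t=0$ are successful. By compactness, the same holds for initial states in a neighborhood $O$ of $\mu$. We take $O$ so small that it lies above the floor, $u_0=1$ in $O$, and the fields $\operatorname{ad}^j_{F+G}G$, $0\leqslant j<d$, are independent in $O$.

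*Step 3. A family of successful trajectories leaving $\mu$.* For $s\geqslant0$ let $\xi_s(t)$ be the $u_0$-solution with $\xi_s(-s)=\mu$. Choose $s_2>0$ such that the trajectory of $F+G$ from $\mu$, followed for time $2s_2$, is an embedded arc in $O$.

By Lemma 3.2, the points that $u_0$-solutions reach from $\mu$ without falling in time at least $s_2$ form a compact set not containing $\mu$. Choose an ellipsoid $\{V\leqslant r_1\}\subset B$ disjoint from this set. Then choose $s_1\in(0,s_2)$ such that the ellipsoid contains $\xi_s(0)$ for $s\leqslant s_1$.

Fix $s_1<s'<s''<s_2$. Let $\lambda(s)\in[0,1]$ be smooth, equal to $0$ for $s\leqslant s_1$ and to $1$ for $s\geqslant s'$. Let $\vartheta(s)$ be smooth, positive on $(s_1,s_2)$ and zero elsewhere. For small $a_0,a_1\in\mathbb R^d$, let $\gamma_s(t)$, $0\leqslant t\leqslant T'$, be the $U_{\lambda(s)}$-solution with
$$
\gamma_s(0)=\xi_s(0)+\vartheta(s)(a_0+sa_1).
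$$

Let $s\in(s_1,s_2)$ and $\tilde s\ne s$. By varying $(a_0,a_1)$ we can move $\gamma_s(0)$ in any direction while keeping $\gamma_{\tilde s}(0)$ fixed. We can also change $\partial_s\gamma_s(0)$ arbitrarily while keeping $\gamma_s(0)$ fixed. Each of the equations
$$
\gamma_s(t)=\gamma_{\tilde s}(t),\qquad \partial_s\gamma_s(t)=0 \tag{11}
$$
imposes $d\geqslant4$ conditions on at most three variables. By the parametric transversality theorem, there are arbitrarily small $(a_0,a_1)$ for which neither equation has a solution with $s\in(s_1,s_2)$ and $\tilde s\ne s$. We take such a pair.

Next we continue $\gamma_s$ to $[-s,0]$. For $s\notin(s_1,s_2)$ put $\gamma_s=\xi_s$ there. For $s\in(s_1,s_2)$, follow $\xi_s$ until the moment $-s_1/2$ and then steer to $\gamma_s(0)$. The linearization along the arc is controllable on every time interval, because the fields $\operatorname{ad}^j_{F+G}G$ are independent (see [15, Chapter 1]). So the implicit function theorem provides a steering control that is smooth in $(s,t)$, equals $1$ near the arc for $s\notin(s_1,s_2)$, and tends to $1$ in $C^1$ as $(a_0,a_1)\to0$.

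Each $\gamma_s$ leaves $\mu$ at the moment $-s$ and is successful. For $s\leqslant s_2$ this holds because $\gamma_s(0)\in O$. For $s\geqslant s_2$ it holds because $\gamma_s=\xi_s$ and $T'\geqslant T(\{\mu\})$.

*Step 4. One feedback for the whole family.* Call a point $(\gamma_s(t),t)$ *alive* if $\gamma_s$ does not fall on $[-s,t]$. The alive points with $s$ in a given closed set form a compact set.

We use the following fact twice. If a smooth function on a compact embedded surface vanishes outside a compact part $\Sigma$, then it has a smooth extension supported in any prescribed neighborhood of $\Sigma$. The surfaces will consist of graphs of the $\gamma_s$ in the extended phase space. The function will be the difference between the control of $\gamma_s$ and $u_0$.

For $-s_1/2\leqslant t\leqslant0$, take the surface $s_1/2\leqslant s\leqslant2s_2$, and let $\Sigma$ be its part $s_1\leqslant s\leqslant s_2$. If $a_0=a_1=0$, the surface is embedded. In that case $\Sigma$ also contains no alive point with $s\leqslant s_1/2$ or $s\geqslant2s_2$, since otherwise a $u_0$-solution would pass through $\mu$ twice without falling. Both properties persist for small $(a_0,a_1)$.

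For $0\leqslant t\leqslant T'$, take the surface $0\leqslant s\leqslant s''$, and let $\Sigma$ be its part $s\leqslant s'$. The surface is embedded, by our choice in (11) and because the curves with $s\leqslant s_1$ solve one and the same equation. Moreover, $\Sigma$ contains no alive point with $s\geqslant s''$. Indeed, by (11), a coincidence could occur only between $\gamma_s$ with $s\leqslant s_1$ and $\gamma_{\tilde s}$ with $\tilde s\geqslant s_2$. The former stays in $\{V\leqslant r_1\}$, while the alive points of the latter are outside this ellipsoid.

Add the two extensions to $u_0$ on their respective time intervals, with supports that avoid the alive points just mentioned. We obtain a feedback $u_1(\xi,t)$, $t\leqslant T'$, which is piecewise smooth in $t$. It equals $u_0$ for $t<-s_1/2$, and also for $\xi$ outside a compact set.

For $0\leqslant t\leqslant T'$, only the curves with $s<s_1$ have alive points near $\mu=\gamma_0(t)$, and their control is $k$. So we may also arrange that $u_1=k$ near $\mu$ for these $t$.

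The $u_1$-solution leaving $\mu$ at the moment $-s$ follows $\gamma_s$ until it has fallen or until $t=T'$. Consequently:

$(*)$ *every $u_1$-solution that starts at $\mu$ at a moment $t\leqslant0$ is successful.*

*Step 5. The periodic feedback.* Let $\mathcal K$ be a compact neighborhood of $\bar B$ outside which $u_1=u_0$. Let $\mathcal K'$ be the compact set of points that $u_0$-solutions reach from $\mathcal K$ in time at most $T(\mathcal K)$. Put $T''=T(\mathcal K')+s_1$.

For small $r$ we modify $u_1$ on the interval $[-T'',0)$. We use $k$ in $\{V\leqslant r\}$, keep $u_1$ outside $\{V\leqslant2r\}$, and interpolate smoothly in between. We claim that, if $r$ is small enough, every solution starting in $\mathcal K'$ at the moment $-T''$ is successful.

Otherwise there are unsuccessful solutions for a sequence $r\to0$. Each of them meets $\{V\leqslant2r\}$ during $[-T'',0]$, because otherwise it would be a $u_0$-solution for time $T(\mathcal K')$ and would fall. After the last such meeting it is a $u_1$-solution. A subsequence of these final pieces converges to an unsuccessful $u_1$-solution starting at $\mu$. This contradicts $(*)$ and proves the claim.

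Fix such an $r$, so small that in $\{V\leqslant r\}$ we have $u_0=1$ and the new law equals $k$ for all $t\in[-T'',T']$. On a further interval $[T',T''']$, use a smooth law equal to $k$ in $B$ and to $u_0$ outside $\mathcal K$. Choose $T'''$ so that $B$ is carried into $\{V<r\}$ and $T''+T'''$ is a multiple of the period of $u_0$. Continue the resulting law $u$ periodically.

Every solution starting in $\mathcal K'$ at the beginning of a period now either falls during this period or ends it in $\{V<r\}$. By compactness, this remains true after $u-u_0$ is convolved in $t$ with a narrow smooth kernel. The final law is smooth, bounded and periodic. It equals $k$ in $\{V\leqslant r\}$ and $u_0$ outside $\mathcal K$. In particular, (a) holds.

A solution that does not fall on $[t_0,\infty)$ must meet $\mathcal K$, by Lemma 3.2. Each later excursion from $\mathcal K$ lasts less than $T(\mathcal K)$, so the solution remains in $\mathcal K'$. At the end of the next full period it lies in $\{V<r\}$, and therefore it tends to $\mu$. ∎

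In general the dependence on time cannot be removed.

**Proposition 3.4.** *Let $u(q,p)$ be an autonomous $C^1$ feedback for which $\mu$ is an exponentially stable equilibrium. If $n$ is odd, or if $l_j<l_1+\dots+l_{j-1}$ for some $j$, then there is another equilibrium with all $z_k>0$.*

*Proof.* Consider a family of states with $p=0$ in which each $q_k$ equals $\alpha$ or $\alpha+\pi$. Such a state is an equilibrium exactly when $\Phi(\alpha)=u\sin\alpha-g\cos\alpha$ vanishes. We have $\Phi(0)<0<\Phi(\pi)$.

In the second case, take $q_j=\alpha+\pi$ and all other $q_k=\alpha$. Any zero of $\Phi$ in $(0,\pi)$ gives the required equilibrium.

In the first case, take $q=\alpha\mathbf 1$. The determinant of the linearized closed-loop system at $\mu$ equals
$$
(-1)^n\det\big(A(gI+\mathbf 1\,\partial_qu)\big)=(-1)^ng^{n-1}\Phi'(\pi/2)\det A,
$$
where $\partial_qu$ is a row vector. This determinant is positive by stability. For odd $n$ we get $\Phi'(\pi/2)<0$, so $\Phi$ has a zero in $(0,\pi/2)$. ∎

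## 4. Pendulum on a cart and massive rods

Let the pivot point be carried by a cart of mass $m_0>0$ with coordinate $x$, and let the control be the horizontal force applied to the cart.

**Theorem 4.1.** *For $n\geqslant2$ there is a smooth time-periodic force feedback for which the upright pendulum, with the cart at rest at $x=0$, is exponentially stable and attracts every solution that does not fall.*

*Proof.* The force equals $(m_0+\bar m_1-b\cdot K^{-1}b)\,u$ plus a smooth function of $(q,p)$, and the coefficient of $u$ is at least $m_0$. So it suffices to treat system (1) together with $\ddot x=u$.

The linearization remains controllable, because the spectra of the two subsystems are disjoint. Lemma 3.2 holds with the same $u_0$.

The reflection $q\mapsto\pi\mathbf 1-q$ shows that the control $-h_\lambda$ also steers $\mu$ to $\mu$. The controls $h_\lambda,-h_\lambda,-h_\lambda,h_\lambda$, applied in succession, return both the position and the velocity of the cart to zero. This gives Lemma 3.3 for the extended system. The proof of Theorem 3.1 now applies with $d=2n+2$. ∎

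Now let the mass $m_k>0$ be distributed along the $k$-th rod according to a measure $dm_k(\theta)$. Here $\theta\in[0,1]$ is the fraction of the length measured from the lower hinge, that is, the one nearer to the pivot point along the chain. Put
$$
\alpha_k=\int(1-\theta)^2dm_k,\qquad\beta_k=\int\theta(1-\theta)\,dm_k,\qquad\gamma_k=\int\theta^2dm_k .
$$
We assume that the center of mass of each rod is not below its midpoint. By the Cauchy–Schwarz inequality, this gives $\gamma_k>0$ and $\beta_k\leqslant\gamma_k$. Quantities with index $n+1$ are taken to be zero.

The equations keep the form (1), now with $c_k=l_k(\beta_k+\gamma_k+\bar m_{k+1})$. Put $s_k=c_k/l_k^2$. In the variables $\zeta_k=\sum_{i\leqslant k}\sigma_il_iy_i$, with $\zeta_0=0$, the forms $y\cdot K_\sigma y$ and $y\cdot D_\sigma y$ become
$$
\zeta\cdot M\zeta=\sum(\alpha_k\zeta_{k-1}^2+2\beta_k\zeta_{k-1}\zeta_k+\gamma_k\zeta_k^2),\qquad
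\zeta\cdot S_\sigma\zeta=\sum\sigma_ks_k(\zeta_k-\zeta_{k-1})^2 .
$$
Also $Z=\sum\hat m_kz_k$, where $\hat m_k=M_{kk}+\beta_k+\beta_{k+1}>0$.

**Theorem 4.2.** *Let $n\geqslant2$, and let no rod have its center of mass below its midpoint. Then Theorems 2.1, 3.1 and 4.1 hold in each of the following cases:*

*(a) the measures $dm_k$ are given, and the lengths lie outside a proper algebraic set determined by these measures;*

*(b) the rods are homogeneous and identical;*

*(c) $n=2$, the rods are homogeneous, and $l_1/l_2\ne2+m_2/m_1$.*

*If two homogeneous rods satisfy $l_1/l_2=2+m_2/m_1$, then for every smooth $u(t)$, and for every bounded smooth $u(q,p,t)$, there is a solution with $q_2=q_1+\pi$ that stays above the floor for all $t\geqslant t_0$.*

*Proof.* Apart from the form of the equations and the positivity of the coefficients in $Z$, the previous proofs used the mass distribution only through Lemma 2.2. We verify its three statements.

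*Statement (i).* Let $S=S_{\mathbf 1}$. The matrix $\kappa M-S$ is positive semidefinite and has positive entries next to the diagonal. So its diagonal entries are positive, and $\kappa_0=\max_kS_{kk}/M_{kk}$ is less than $\kappa$.

Fix $q\in Q$. Define a symmetric $2\times2$ matrix $N_k$ by letting $v\cdot N_kv$ be the least value of twice the kinetic energy of the rods $k,\dots,n$ when the lower end of the $k$-th rod has velocity $v$. Let $o_k$ be the absolute value of its off-diagonal entry in the horizontal and vertical axes. Minimizing over $\dot q$, we find $o_1=|e\cdot K^{-1}b|$.

Define, by downward induction,
$$
\rho_k=\frac{\beta_k}{\gamma_k+\nu_{k+1}}\leqslant1,\qquad \nu_k=\alpha_k-\rho_k\beta_k\geqslant0,\qquad a_k=\bar m_k-\nu_k .
$$
If the rods were allowed to stretch uniformly, the least value above would be $\nu_k|v|^2$. A translation gives $\bar m_k|v|^2$. Thus $\nu_kI\leqslant N_k\leqslant\bar m_kI$. It follows that rotating the axes by an angle $\phi$ changes the off-diagonal entry of $N_k$ by at most $a_k|\sin\phi|$.

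Use axes along and across the $k$-th rod, and minimize over the transverse velocity of its upper end. In these axes
$$
(N_k)_{12}=-\frac{\beta_k\,(N_{k+1})_{12}}{\gamma_k+(N_{k+1})_{22}} .
$$
Returning to the fixed axes, we obtain
$$
o_k\leqslant\rho_ko_{k+1}+(a_k+\rho_ka_{k+1})|\sin q_k|=\rho_ko_{k+1}+(1+\rho_k)s_kl_k|\sin q_k| .
$$
Put $r_0=1$ and $r_k=\rho_1\cdots\rho_k\leqslant1$. The definitions give $M_{kk}r_k=\beta_kr_{k-1}+\beta_{k+1}r_{k+1}$, so $M_{kk}(1+r_k)\leqslant\hat m_k$. By (3),
$$
o_1\leqslant\sum(r_{k-1}+r_k)s_k(z_{k-1}+z_k)\leqslant\sum S_{kk}(1+r_k)z_k\leqslant\kappa_0Z .
$$

*Statement (ii).* The left eigenvectors of $A_\sigma$ are the vectors $\psi=D_\sigma y$ with $S_\sigma\zeta=\lambda M\zeta$, and $\psi\cdot\mathbf 1=\sum\hat m_k\zeta_k$. Summing the rows of the eigenvalue equation, we get
$$
\lambda\,\psi\cdot\mathbf 1=(\sigma_1s_1+\lambda\beta_1)\zeta_1 .
$$
Suppose that $\psi\cdot\mathbf 1=0$, and let $i$ be the first index with $\zeta_i\ne0$. The last identity if $i=1$, and row $i-1$ if $i>1$, gives
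$$
\sigma_is_i+\lambda\beta_i=0. \tag{12}
$$
This is impossible for $\sigma=\mathbf 1$, since then $\lambda>0$.

*Statement (iii), case (a).* For $\lambda<0$, equation (12) requires $\sigma_i=1$, $\beta_i>0$ and
$$
\det\big(S_\sigma+(s_i/\beta_i)M\big)=0 .
$$
This determinant is a polynomial in $s_1,\dots,s_n$. It is not identically zero, because the matrix is positive definite when $s_i=1$ and all other $s_k$ vanish. Since $s_k$ is a constant multiple of $1/l_k$, the exceptional lengths lie in a proper algebraic set.

*Case (b).* Take $m_k=l_k=1$, so that $\alpha_k=\gamma_k=1/3$, $\beta_k=1/6$ and $s_k=n-k+1/2$. Let $j$ be the last index with $\sigma_j=-1$. The numbers $1/\lambda$ are the eigenvalues of the form $D_\sigma^{-1}$ relative to $K_\sigma^{-1}$. The Rayleigh quotient at the $j$-th basis vector shows that some eigenvalue $\lambda<0$ satisfies $|\lambda|\leqslant s_j(K_\sigma^{-1})_{jj}$.

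Suppose that its left eigenvector is orthogonal to $\mathbf 1$. Then $\sigma_i=1$ and $\lambda=-6s_i$ by (12). Since $\zeta\cdot S_\sigma\zeta<0$, we have $i<j$. Hence $j\geqslant2$ and $|\lambda|\geqslant6(s_j+1)$.

On the other hand, $1/(K_\sigma^{-1})_{jj}$ is the minimum of $\zeta\cdot M\zeta$ subject to $\zeta_j-\zeta_{j-1}=1$. Keep only the terms of the $j$-th rod and its neighbors, and apply $(x^2+xy+y^2)/3\geqslant x^2/4$ to the neighbors. The minimum is then seen to be at least $5/24$ for $j<n$ and at least $2/15$ for $j=n$. So $|\lambda|\leqslant24s_j/5$ or $|\lambda|\leqslant15/4$, respectively. Either bound is a contradiction.

*Case (c).* For $\sigma=-\mathbf 1$, statement (iii) follows from (ii). For $\sigma=\pm(1,-1)$, it can fail only if $\mathbf 1$ is a right eigenvector of $A_\sigma$, that is, if
$$
\frac{K_{11}-K_{12}}{c_1}=\frac{K_{12}-K_{22}}{c_2}. \tag{13}
$$
For homogeneous rods,
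$$
K_{11}=l_1^2\Big(\frac{m_1}3+m_2\Big),\quad K_{12}=\frac{m_2l_1l_2}2,\quad K_{22}=\frac{m_2l_2^2}3,\quad c_1=l_1\Big(\frac{m_1}2+m_2\Big),\quad c_2=\frac{m_2l_2}2 .
$$
Substitution shows that (13) is equivalent to $l_1/l_2=2+m_2/m_1$.

Finally, suppose that (13) holds. Both its sides equal $\ell=l_1-2l_2/3>0$, and $q=(q_1,q_1+\pi)$ is a solution exactly when
$$
\ell\ddot q_1=u\sin q_1-g\cos q_1 .
$$
This is the equation of a single rod. By [10, Theorem 2.2], for any locally Lipschitz control law it has a solution with $0<q_1<\pi$ on its whole forward interval of existence. Under our assumptions this interval is $[t_0,\infty)$. Since $l_2<l_1$, both rods stay above the floor. ∎

The rigid motion in the exceptional case is a folded analogue of the bell that does not ring because its clapper swings with it, explained by Veltmann [16].

## 5. Conclusion and discussion

For one rod, the acceleration of the pivot point has no effect in the horizontal position, and a solution that reaches the floor must cross it. A pendulum with several links can instead touch the floor and rise again. Our results show that this is more than a difficulty for the Ważewski method: the solutions that the method would provide need not exist. The possibility raised by Poston, which is excluded for one rod on a flat floor, is realized for two.

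The accelerations we use are bounded but large compared with $g$. Some lower bound is unavoidable, because $\mu$ is hyperbolic and, under a sufficiently small forcing, there is a solution that stays close to it. The periodic acceleration in Theorem 2.1 has nonzero mean, and we used this to handle arbitrarily large initial velocities.

Theorem 3.1 removes the obstruction that holds for all models of impact at once. For example, if the pendulum is put back close to $\mu$ whenever it reaches the floor, our feedback stabilizes it globally, whereas for one rod no rule applied at the floor can do this. We do not claim global stabilization for a passive floor, from which a pendulum lying flat cannot be lifted by horizontal motion.

Three questions remain open. We do not know whether Theorem 2.1 holds for a chain with spherical hinges. For three or more massive rods we have not decided which of the exceptional parameters retain Whitney's property. Finally, Proposition 3.4 leaves open the existence of an autonomous feedback when $n$ is even and each rod is at least as long as all the preceding rods together.
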